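# Composite $L^p$-quantile regression with many levels: arbitrary error laws, exact moment conditions and the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin and Mou proved that the composite $L^p$-quantile regression (CLpQR) estimator is asymptotically normal under three restrictions: the exponent $p$ and the number $K$ of levels are fixed, the error has a finite $2(p-1)$th moment, and its law is regular near each $L^p$-quantile used. We study how far these can be removed. First, with $T$ observations and $K\gg T^{1-p/2}$ equally spaced levels, no regularity is needed. For $p>3/2$ the normal limit is nondegenerate for every nonconstant error with the stated moment, including discrete errors. For $p\le3/2$ it is nondegenerate exactly when an energy integral is finite. The order $T^{1-p/2}$ cannot be lowered. Second, for errors with a bounded density, $K$ and $p$ may both vary with $T$. We give a truncated moment condition that is sufficient for the limit theorem and, for bounded covariates, necessary. Third, we find the exact tuning range for the oracle property and the exact conditions for near quantile regression to share the limit of quantile regression. The last result corrects a theorem of Lin and Mou.

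**MSC2020 subject classifications.** Primary 62J07; Secondary 62E20.

## 1 Introduction

A penalized estimator has the oracle property if it finds the active variables and estimates their coefficients as accurately as if they had been known in advance. Fan and Li (2001)[6] and Zou (2006)[22] established this for penalized least squares with errors of finite variance. Zou and Yuan (2008)[23] dispensed with the variance by adding up the check losses of Koenker and Bassett (1978)[15] at $K$ levels with a common slope. In exchange, they need an error density.

The $L^p$-quantile losses of Efron (1991)[5] and Chen (1996)[4] lie between the check loss and the expectile loss of Newey and Powell (1987)[19]. Lin and Mou (2025)[17] introduced their composite version, CLpQR. Their Theorem 2.1 gives its asymptotic normality for fixed $K$ and fixed $p\in(1,2]$. It assumes that $E|\varepsilon|^{2(p-1)}<\infty$ and that $E|\varepsilon-b|^{p-2}<\infty$ for $b$ near each of the $K$ population $L^p$-quantiles. They then let $K\to\infty$ in the variance formula and derive an oracle theorem. They also study $p\to1+$ with $K=1$, which they call near quantile regression.

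Much of the neighbouring ground is understood. For fixed $K$ and $p$, the problem belongs to convex M-estimation; see Bai et al. (1992)[2] and Hjort and Pollard (1993)[8]. Knight (1998)[14] and Lai and Lee (2005)[16] described nonstandard limits of $L^1$ and $L^p$ regression under irregular or heavy-tailed errors. At $p=1$, a continuum of levels gives the Wilcoxon estimator of Jaeckel (1972)[11], and Zhao and Xiao (2014)[21] combined many regression quantiles under a smooth density. Bradic et al. (2011)[3], Hu et al. (2021)[10], Moon and Zhou (2022)[18] and Atanane et al. (2026)[1] treat composite or $L^p$-quantile losses with many covariates. We know of no limit theorem for CLpQR with a growing number of levels.

In this paper the number of covariates stays fixed, and we relax the other hypotheses of Lin and Mou's theorem.

* With $K/T^{1-p/2}\to\infty$ equally spaced levels, the moment condition alone gives the limit theorem. Here $K$ may exceed $T$. We characterize when the limit is nondegenerate and show that $T^{1-p/2}$ is the critical order.
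* For a bounded density, $K$, the levels and $p$ may vary together. For bounded covariates we obtain the necessary and sufficient tail condition.
* A linear representation holds with only $p-1$ moments. It shows exactly when the estimator is asymptotically normal under some normalization.

The difficulty is that the $K$ intercepts need not be root-$T$ consistent, and that the curvature at a single level can be infinite. We therefore treat the level as a random variable. The sample $L^p$-quantile at a uniform level has an explicit density, by an observation of Jones (1994)[12], and this turns the total curvature into an energy integral. We also condition on the ordered errors, as in the rank theory of Hoeffding (1951)[9] and Hájek (1961)[7].

Section 2 states the limit theory. Section 3 treats oracle estimation and Section 4 near quantile regression. The lemmas and proofs are in Section 5, and Section 6 concludes.

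## 2 CLpQR and its limit distribution

### 2.1 The estimator and its asymptotic normality

Let
$$y_t=\mathbf x_t'\boldsymbol\beta^*+\varepsilon_t,\qquad t=1,\dots,T,$$
where the $\mathbf x_t\in\mathbb R^m$ are nonrandom and $\varepsilon_1,\varepsilon_2,\dots$ are independent copies of a nonconstant variable $\varepsilon$. The loss $\eta_{\tau,p}(x)=|\tau-I(x<0)||x|^p$ has first and second derivatives
$$\varphi_{\tau,p}(x)=p\{\tau-I(x<0)\}|x|^{p-1},\qquad \psi_{\tau,p}(x)=p(p-1)|\tau-I(x<0)||x|^{p-2},$$
where $|x|^0=1$. For an exponent $p_T\in(1,2]$ and levels $0<\tau_1<\dots<\tau_K<1$, the CLpQR estimator is
$$(\hat b_1,\dots,\hat b_K,\hat{\boldsymbol\beta})=\arg\min\sum_{k=1}^K\sum_{t=1}^T\eta_{\tau_k,p_T}(y_t-b_k-\mathbf x_t'\boldsymbol\beta).\tag{2.1}$$
Both $K$ and the levels may depend on $T$. We suppose that $p_T\to p\in[1,2]$ and that the empirical distribution $\nu_T$ of the levels converges weakly to a probability measure $\nu$ on $(0,1)$.

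When $E|\varepsilon|^{p-1}<\infty$, let $b_\tau$ be the $\tau$th $L^p$-quantile of $\varepsilon$, which solves $E\varphi_{\tau,p}(\varepsilon-b_\tau)=0$. Put $D_\tau=E\psi_{\tau,p}(\varepsilon-b_\tau)$ if $p>1$. If $p=1$, put $D_\tau=f(b_\tau)$, where $f$ is the error density. Define
$$s(x)=\int\varphi_{\tau,p}(x-b_\tau)\,\nu(d\tau),\qquad \sigma^2=Es(\varepsilon)^2,\qquad D=\int D_\tau\,\nu(d\tau)\in(0,\infty].$$

**Assumption 2.1.** $\sum_t\mathbf x_t=0$, $\max_t|\mathbf x_t|=o(\sqrt T)$, and $\mathbf C_T=T^{-1}\sum_t\mathbf x_t\mathbf x_t'$ converges to a positive definite matrix $\mathbf C$.

**Assumption 2.2.** $E\min\{|\varepsilon|^{2(p_T-1)},T\}\to E|\varepsilon|^{2(p-1)}<\infty$.

**Assumption 2.3.** One of the following holds.

* (a) $p_T\equiv p>1$ and the levels are fixed. For each $k$, $D_{\tau_k}<\infty$ and $\varphi_{\tau_k,p}$ is almost surely differentiable at $\varepsilon-b_{\tau_k}$.
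* (b) $p_T\equiv p>1$, $\tau_k=k/(K+1)$ and $K/T^{1-p/2}\to\infty$.
* (c) $\varepsilon$ has a bounded density $f$. If $p=1$, then $f$ is continuous and positive at $b_\tau$ for $\nu$-almost every $\tau$.

**Remark 2.1.** Centering the covariates does not change $\hat{\boldsymbol\beta}$, and for a fixed sequence of covariates the bound on the maximum follows from convergence of the second moments. For a fixed exponent, Assumption 2.2 is simply $E|\varepsilon|^{2(p-1)}<\infty$. Case (a) is the setting of [17], where the differentiability is implicit, and is included for comparison. The new cases are (b), which says nothing about the error law, and (c), which says nothing about the speed of $K$ or $p_T$.

For $p>1$ and an independent copy $\varepsilon'$ of $\varepsilon$, consider the energy condition
$$E\{(1+|\varepsilon|)^{1-p}e_p(\varepsilon-\varepsilon')\}<\infty,\qquad e_p(x)=\int_0^1y^{p-2}(y+|x|)^{p-2}dy.\tag{2.2}$$
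The kernel $e_p$ is bounded if $p>3/2$. Near zero it has order $\log(1/|x|)$ if $p=3/2$, and order $|x|^{2p-3}$ if $p<3/2$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.3 hold.*

1. *Under Assumption 2.2,*
$$\sqrt T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\xrightarrow{d}N(0,\sigma^2D^{-2}\mathbf C^{-1}),\tag{2.3}$$
*where $0<\sigma^2<\infty$ and the limit is zero if $D=\infty$.*
2. *Suppose the covariates are bounded, and either (c) holds or (b) and (2.2) hold. If $\sqrt T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)=O_P(1)$, then $E|\varepsilon|^{2(p-1)}<\infty$. If moreover (2.3) holds, then Assumption 2.2 holds.*

### 2.2 The limiting variance and the number of levels

In cases (a) and (c), $D$ is finite. For uniform $\nu$, the ratio $\sigma^2/D^2$ is the expression in Theorem 2.2 of [17], obtained there by letting $K\to\infty$ after $T\to\infty$. The next theorem says when it is positive, and shows that (b) asks for the right number of levels.

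**Theorem 2.2.** *Let $p_T\equiv p\in(1,2]$, $\tau_k=k/(K+1)$ and $K\to\infty$.*

1. *If $E|\varepsilon|^{p-1}<\infty$, then $D<\infty$ if and only if (2.2) holds. In particular, $D<\infty$ whenever $p>3/2$.*
2. *Let $p<2$, $K=o(T^{1-p/2})$, $m=1$ and $x_t=(-1)^t$. There is an error density on $[-1,1]$ with $D<\infty$ for which $\sqrt T(\hat\beta-\beta^*)\to0$ in probability along a sequence of even $T$. Thus (2.3) fails.*

**Case 1** (discrete errors). For Bernoulli or Poisson errors, (2.2) holds exactly when $p>3/2$. Under (b), the estimator has a nondegenerate normal limit for $p>3/2$ and converges faster than $T^{-1/2}$ for $p\le3/2$.

**Case 2** (singular errors). For the Cantor law, $P(|\varepsilon-\varepsilon'|\le x)$ has order $x^{\log2/\log3}$ near zero. Under (b), the limit is nondegenerate exactly when $p>(3-\log2/\log3)/2$.

### 2.3 Errors with heavier tails

When Assumption 2.2 fails, the root-$T$ rate is lost, but normality may survive.

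**Theorem 2.3.** *Let $p_T\equiv p>1$ and $E|\varepsilon|^{p-1}<\infty$. Suppose Assumption 2.1 holds with bounded covariates, and either (c) holds or (b) and (2.2) hold.*

1. *Let $1\le r_T=o(\sqrt T)$ be nonrandom. If either of*
$$\sqrt T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\qquad\text{and}\qquad D^{-1}\mathbf C^{-1}T^{-1/2}\sum_t\mathbf x_ts(\varepsilon_t)$$
*is $O_P(r_T)$, then their difference is $o_P(r_T)$.*
2. *There are constants $c_T>0$ with $c_T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\xrightarrow{d}N(0,\mathbf C^{-1})$ if and only if*
$$\frac{x\,P(|\varepsilon|^{2(p-1)}>x)}{E\min\{|\varepsilon|^{2(p-1)},x\}}\to0\qquad(x\to\infty).\tag{2.4}$$

For example, Cauchy errors with $p=3/2$ appear in the simulations of [17] but lie outside its theory. They satisfy (2.4), with $c_T$ of order $\sqrt{T/\log T}$.

## 3 Oracle estimation by penalized CLpQR

Let $\hat{\boldsymbol\beta}^A$ be the slope that minimizes the criterion in (2.1) plus $\lambda\sum_j|\beta_j|/|\hat\beta_j|^2$, where $\lambda=\lambda(T)>0$. A zero denominator forces $\beta_j=0$. Suppose that $\mathcal A=\{j:\beta_j^*\ne0\}$ and its complement are both nonempty.

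**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold with $D<\infty$. The two properties*
$$P(\{j:\hat\beta^A_j\neq0\}=\mathcal A)\to1,\qquad \sqrt T(\hat{\boldsymbol\beta}^A_{\mathcal A}-\boldsymbol\beta^*_{\mathcal A})\xrightarrow{d}N\big(0,\sigma^2D^{-2}(\mathbf C_{\mathcal{AA}})^{-1}\big)$$
*hold together if and only if $\lambda/(K\sqrt T)\to0$ and $\lambda\sqrt T/K\to\infty$.*

**Remark 3.1.** For fixed $K$, this is the range that Zou (2006)[22] showed to be sufficient for least squares. Theorem 3.1 of [17] requires $T^{1-p/2}\ll\lambda\ll T^{1/2}$, a range that closes as $p\to1$.

## 4 Near quantile regression

Let $y_t=\alpha^*+\mathbf x_t'\boldsymbol\beta^*+\varepsilon_t$ with $P(\varepsilon<0)=\tau$. Compute $(\hat\alpha,\hat{\boldsymbol\beta})$ from (2.1) with the single level $\tau$ and $p_T\to1+$. We ask when it has the limit of ordinary quantile regression,
$$\sqrt T(\hat\alpha-\alpha^*,\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\xrightarrow{d}N\Big(0,\frac{\tau(1-\tau)}{f(0)^2}\operatorname{diag}(1,\mathbf C^{-1})\Big).\tag{4.1}$$
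Put $\gamma_T=\sqrt T\,E[\{\tau-I(\varepsilon<0)\}\min\{|\varepsilon|^{p_T-1},\sqrt T\}]$.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\varepsilon$ have a bounded density that is continuous and positive at zero. The conditions*
$$E\min\{|\varepsilon|^{2(p_T-1)},T\}\to1\qquad\text{and}\qquad\gamma_T\to0\tag{4.2}$$
*are sufficient for (4.1), and for bounded covariates they are necessary. If the first holds and $\gamma_T\to\gamma_\infty\in[-\infty,\infty]$, the slopes keep their limit and the limit of the intercept is shifted by $\gamma_\infty/f(0)$.*

No moment is assumed. For every such density, bounded convergence shows that (4.2) holds if $p_T\to1$ fast enough.

**Corollary 4.1.** *Suppose also that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$ and that $\gamma=E[\{\tau-I(\varepsilon<0)\}\log|\varepsilon|]\ne0$. Then (4.1) holds if and only if $\sqrt T(p_T-1)\to0$.*

**Remark 4.1.** Theorem 4.1 of [17] asserts (4.1) however $p\to1+$ and $T\to\infty$. This is true for the slopes but false in general for the intercept. Indeed,
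$$\gamma=\tau(1-\tau)\{E(\log|\varepsilon|\mid\varepsilon>0)-E(\log|\varepsilon|\mid\varepsilon<0)\}.$$
For normal errors with $\tau\ne1/2$, the two conditional laws of $|\varepsilon|$ have a strictly monotone likelihood ratio, so $\gamma\ne0$. The gap is in Lemma 8.3 of [17], whose second moment bound treats $\varphi_{\tau,p}(\varepsilon)$ as centered.

## 5 Proofs

Write $q_T=p_T-1$ and $q=p-1$. The functions $\varphi_\tau$ and $\psi_\tau$ carry the exponent $p_T$, and $c,C$ denote positive constants. For $\tau\in[0,1]$,
$$|\varphi_\tau(x)-\varphi_\tau(y)|\le2|x-y|^{q_T},\qquad 0\le\psi_\tau\le2+\chi,\qquad \chi(x)=2q_T|x|^{q_T-1}I(|x|\le1),\tag{5.1}$$
and $\int\chi=4$.

Let $\mathbb P_T$ denote the average over $\varepsilon_1,\dots,\varepsilon_T$, and let $\mathcal F_T$ be the $\sigma$-field of their order statistics. Let $F_T$ and $F$ be the empirical and true distribution functions, so that $\|F_T-F\|_\infty=O_P(T^{-1/2})$. Let $\tilde b_\tau$ solve $\mathbb P_T\varphi_\tau(\varepsilon-\tilde b_\tau)=0$, and put
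$$\tilde s(x)=\int\varphi_\tau(x-\tilde b_\tau)\,d\nu_T,\quad \tilde\sigma^2=\mathbb P_T\tilde s^2,\quad N_T=\mathbb P_T|\varepsilon|^{q_T},\quad V_T^2=\mathbb P_T|\varepsilon|^{2q_T}.$$
The vectors $a_t=(T\mathbf C_T)^{-1/2}\mathbf x_t$ satisfy $\sum a_t=0$, $\sum a_ta_t'=I$ and $\max|a_t|\to0$. Put $S=\sum a_t\tilde s(\varepsilon_t)$ and $W=\sum a_ts(\varepsilon_t)$.

For $d\in\mathbb R^T$ define
$$R_\tau(d)=\sum_t\int_0^{d_t}\{\varphi_\tau(\varepsilon_t-\tilde b_\tau)-\varphi_\tau(\varepsilon_t-\tilde b_\tau-z)\}\,dz.$$
Each summand is nonnegative and increases as $d_t$ moves away from zero. Write $R_\tau(u,v)$ when $d_t=u/\sqrt T+a_t'v$. Dividing (2.1) by $K$ and minimizing over the intercepts shows that $\hat v=(T\mathbf C_T)^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)$ minimizes
$$Q(v)=-v'S+B(v),\qquad B(v)=\int\min_uR_\tau(u,v)\,d\nu_T.\tag{5.2}$$
This function is differentiable and strictly convex, and $Q(0)=0$. We use five tools.

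**(T1) Convexity.** Suppose convex random functions equal $-v'Z_T+v'\Gamma v/2+o_P(1)$ for each $v$, with $Z_T=O_P(1)$ and $\Gamma$ positive definite. Then their minimizers equal $\Gamma^{-1}Z_T+o_P(1)$ ([8], Basic Corollary). If they are differentiable, their gradients equal $-Z_T+\Gamma v+o_P(1)$ uniformly on compact sets ([20], Theorem 25.7, applied along almost surely convergent subsequences).

**(T2) Permutations.** Given $\mathcal F_T$, the errors are a uniform random permutation $\pi$ of their ordered values. By the variance formula in [9],
$$\operatorname{Var}\sum_tc_{t,\pi(t)}\le(T-1)^{-1}\sum_{t,i}c_{t,i}^2.$$
Let $g$ be an $\mathcal F_T$-measurable function with empirical standard deviation $\operatorname{sd}(g)$, and let $X$ be a coordinate of $\sum a_tg(\varepsilon_t)$. Then
$$E(X^2\mid\mathcal F_T)=\frac{T}{T-1}\operatorname{sd}(g)^2,\qquad E(X^4\mid\mathcal F_T)\le C\operatorname{sd}(g)^4,\tag{5.3}$$
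where the second bound requires bounded covariates.

To check the second bound, center the values $g_i$ and expand $X^4$. The coefficient of $g_ig_jg_kg_l$ is $O(T^{-2})$ and depends only on which indices coincide. By inclusion–exclusion, the sum over each coincidence pattern is a fixed combination of $\sum g_i^4$ and $(\sum g_i^2)^2$.

For bounded covariates, the Paley–Zygmund inequality now gives $P(|X|\ge\operatorname{sd}(g)/2\mid\mathcal F_T)\ge c$. Hence $X=O_P(r_T)$ implies $\operatorname{sd}(g)=O_P(r_T)$.

**(T3) A random level.** Let $U$ be uniform on $(0,1)$ and independent of the errors. Then $\theta_T=\tau_{\lceil KU\rceil}$ has law $\nu_T$ and converges almost surely to a variable $\theta$ with law $\nu$. For equally spaced levels, $\theta=U$ and $\tau_k\in((k-1)/K,k/K]$. Summing oscillations over these intervals gives Koksma's bound
$$E_U|\phi(\tilde b_{\theta_T})-\phi(\tilde b_U)|\le \operatorname{TV}(\phi)/K\tag{5.4}$$
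for any function $\phi$ of total variation $\operatorname{TV}(\phi)$. The same holds with $b$ in place of $\tilde b$.

**(T4) The law of $b_U$.** Put
$$\Pi_\tau(b)=E\psi_\tau(\varepsilon-b),\qquad \rho(b)=E\chi(\varepsilon-b),\qquad w(b)=(1+|b|)^{-q}.$$
Suppose $p_T\equiv p>1$ and $E|\varepsilon|^q<\infty$. Let $M(b)=E|\varepsilon-b|^q$ and $H(b)=E(b-\varepsilon)_+^q/M(b)$. Since $E\varphi_\tau(\varepsilon-b)=pM(b)\{\tau-H(b)\}$, the variable $b_U$ has distribution function $H$. By Fubini's theorem $H$ is locally absolutely continuous, and differentiation gives
$$H'(b)=\frac{\Pi_{H(b)}(b)}{pM(b)}\le\frac{2+\rho(b)}{M(b)}\quad\text{a.e.}\tag{5.5}$$
We have $Mw\le C$. Also $Mw\ge c$, because $\varepsilon$ charges two disjoint compact intervals.

A tilde denotes the same objects for the empirical law. Without any moment assumption, $\inf_b\tilde M(b)w(b)\ge c$ with probability tending to one, and on this event (5.5) holds with tildes.

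**(T5) A criterion for convergence.** Let $X_T\ge0$ and $X_T\ge x-o_P(1)$, where $0\le x<\infty$. Suppose that for each $\delta>0$ there are events $\Omega_T$ with $\liminf P(\Omega_T)\ge1-\delta$ and $\limsup E(X_T;\Omega_T)\le x$. Then $\limsup E\{(X_T-x)_+;\Omega_T\}\le\delta x$, so $X_T\to x$ in probability.

In the lemmas, except Lemma 5.2, Assumptions 2.1 and 2.3 are in force, and in case (a) so is Assumption 2.2. We refer to the following condition as (L):

> Either $V_T=O_P(1)$, or $p_T\equiv p$ and $E|\varepsilon|^q<\infty$.

If $V_T=O_P(1)$, then $E|\varepsilon|^{2q}<\infty$, by the law of large numbers on each set $\{|\varepsilon|\le n\}$. Under Assumption 2.2, Scheffé's lemma gives $\min\{|\varepsilon|^{2q_T},T\}\to|\varepsilon|^{2q}$ in $L^1$. Therefore
$$TP(|\varepsilon|^{2q_T}>T)\to0,\qquad \mathbb P_T\big||\varepsilon|^{2q_T}-|\varepsilon|^{2q}\big|=o_P(1),\tag{5.6}$$
and (L) holds.

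**Lemma 5.1.**

1. *$\tilde\sigma\le4V_T$, and $V_T\le C(1+\tilde\sigma)$ with probability tending to one.*
2. *Under (L), $\tilde b_{\theta_T}\to b_\theta$ in probability, and $\mathbb P_T\{(\tilde s-s)^2;|\varepsilon|\le n\}=o_P(1)$ for every $n$.*
3. *Suppose Assumption 2.2 holds, or $p_T\equiv p$ and $E|\varepsilon|^q<\infty$. Then $\mathbb P_T(\tilde s-s)^2=o_P(1+V_T^2)$ and $S-W=o_P(1+V_T)$.*

*Proof.* 1. Subtracting $\mathbb P_T\varphi_\tau(\varepsilon-\tilde b_\tau)=0$ and using (5.1), we get
$$|\varphi_\tau(x-\tilde b_\tau)|\le2|x|^{q_T}+2N_T.\tag{5.7}$$
Let $\kappa_\tau=\min(\tau,1-\tau)$. Taking $x=0$ gives $\kappa_\tau|\tilde b_\tau|^{q_T}\le|\varphi_\tau(-\tilde b_\tau)|\le2N_T$. It follows that
$$\operatorname{sgn}(x)\varphi_\tau(x-\tilde b_\tau)\ge\kappa_\tau|x|^{q_T}-4N_T.$$
Here we use monotonicity when $x$ lies between $0$ and $\tilde b_\tau$, and subadditivity of $|\cdot|^{q_T}$ otherwise. Since $\int\kappa_\tau d\nu_T$ stays away from zero,
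$$c|x|^{q_T}-4N_T\le|\tilde s(x)|\le2|x|^{q_T}+2N_T.\tag{5.8}$$
Thus $cV_T-4N_T\le\tilde\sigma\le4V_T$. For $n\ge1$ we have $N_T\le n+V_T\mathbb P_T(|\varepsilon|>n)^{1/2}$, and choosing $n$ large proves part 1.

The population versions of (5.7) and (5.8) hold by the same argument when $p>1$, and trivially when $p=1$.

2\. Let $\tau_T\to\tau\in(0,1)$. Under (L),
$$\mathbb P_T\varphi_{\tau_T}(\varepsilon-b)\to E\varphi_{\tau,p}(\varepsilon-b)$$
in probability for each $b$. On $\{|\varepsilon|\le n\}$ the summands are bounded. The remainder is small for large $n$, by Cauchy–Schwarz under the first alternative of (L) and by integrability under the second. For $\nu$-almost every $\tau$ the limit changes sign strictly at $b_\tau$. Monotonicity in $b$ gives $\tilde b_{\theta_T}\to b_\theta$.

Consequently $\varphi_{\theta_T}(\varepsilon_1-\tilde b_{\theta_T})\to\varphi_{\theta,p}(\varepsilon_1-b_\theta)$ in probability. When $p=1$ this uses $\varepsilon_1\ne b_\theta$ almost surely. By (5.7), both variables are bounded on $\{|\varepsilon_1|\le n,\ N_T\le\Lambda\}$. Bounded convergence, Jensen's inequality in $U$ and exchangeability give
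$$E\big[\mathbb P_T\{(\tilde s-s)^2;|\varepsilon|\le n\};\,N_T\le\Lambda\big]\to0.$$
Since $N_T=O_P(1)$, part 2 follows.

3\. Under Assumption 2.2, (5.6) and (5.8) make the contribution of $\{|\varepsilon|>n\}$ small, and part 2 handles the rest. For a fixed exponent,
$$|\varphi_{\theta_T}(x-\tilde b_{\theta_T})-\varphi_\theta(x-b_\theta)|\le2|\tilde b_{\theta_T}-b_\theta|^q+2|\theta_T-\theta||x-b_\theta|^q.$$
Divide the left side by $1+|x|^q$ and take the supremum over $x$. The result tends to zero in probability, and it is at most $C(1+N_T)$ by (5.7). Averaging over $U$ gives $\sup_x|\tilde s(x)-s(x)|/(1+|x|^q)=o_P(1)$, which proves the first claim. The second follows from (5.3). $\Box$

**Lemma 5.2.** *Let $p_T\equiv p>1$ and let $\nu$ be uniform. Then (2.2) implies $\int\rho^2w<\infty$. If $E|\varepsilon|^q<\infty$, these two conditions and $D<\infty$ are all equivalent.*

*Proof.* If $y$ is closer to $0$ than to $x$, then $|y-x|\ge(|y|+|x|)/3$. By symmetry, $\chi*\chi\le Ce_p$. Hence
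$$\int\rho^2w\le CE\{w(\varepsilon)e_p(\varepsilon-\varepsilon')\}.$$

Now let $E|\varepsilon|^q<\infty$. By (5.5),
$$D\le2+\int\rho H'\le2+C\int\rho(2+\rho)w,$$
which is finite if $\int\rho^2w$ is.

Finally, choose $\delta\in(0,1)$ such that $1/4\le H\le3/4$ within distance $2\delta$ of $b_{1/2}$. As $\Pi_\tau=\tau\Pi_1+(1-\tau)\Pi_0$,
$$D=\int\frac{\Pi_{H(b)}(b)^2}{pM(b)}\,db\ge c\int_{b\le b_{1/2}+2\delta}\Pi_0^2w+c\int_{b\ge b_{1/2}-2\delta}\Pi_1^2w.$$
Write each square as an expectation over $(\varepsilon,\varepsilon')$. If $|\varepsilon-\varepsilon'|\le\delta$, then either both are at most $b_{1/2}+\delta$ or both are at least $b_{1/2}-\delta$. In the first case, restrict the first integral to the interval of length $\delta$ just above their maximum. In the second case, restrict the second integral to the one just below their minimum. This gives
$$D\ge cE\Big\{w(\varepsilon)\int_0^\delta y^{q-1}(y+|\varepsilon-\varepsilon'|)^{q-1}dy;\ |\varepsilon-\varepsilon'|\le\delta\Big\}.$$
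The omitted part of the integrand in (2.2) is bounded. So $D<\infty$ implies (2.2). $\Box$

The next lemma shows that a small proportion of the levels cannot carry much curvature. Put
$$g_z(b)=\frac1z\int_{b-z}^{b+z}\tilde\rho=\mathbb P_T\chi_z(\varepsilon-b),\qquad \chi_z(x)=\frac1z\int_{x-z}^{x+z}\chi .$$
The kernel $\chi_z$ is even and unimodal, has integral $8$, and is at most $4\min(z^{q_T-1},z^{-1})$.

**Lemma 5.3.** *In case (b) assume (2.2). For each $\delta>0$ there are events $\Omega_T\in\mathcal F_T$ with $\liminf P(\Omega_T)\ge1-\delta$ such that*
$$\lim_{\Lambda\to\infty}\limsup_{T\to\infty}\sup_{T^{-1/2}\le z\le1}E\{(g_z(\tilde b_{\theta_T})-\Lambda)_+;\Omega_T\}=0.$$
*In cases (b) and (c) no moment condition is needed.*

*Proof.* Since $g_z(b)=z^{-1}\int\chi(y)\mathbb P_T(|\varepsilon-b-y|\le z)\,dy$, for $z\ge T^{-1/2}$ we have
$$g_z(b)\le\frac1z\int_{b-z}^{b+z}\rho+8\sqrt T\|F_T-F\|_\infty.\tag{5.9}$$

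*Case (c).* Here $\rho\le4\|f\|_\infty$. So $\sup_{z,b}g_z(b)=O_P(1)$, which suffices.

*Case (a).* The inequality $\int_{-z}^z|x+y|^{q-1}dy\le Cz|x|^{q-1}$ and dominated convergence give, for each level $\tau$,
$$-E\varphi_\tau(\varepsilon-b_\tau-z)=D_\tau z+o(z),\qquad\int_{b_\tau-z}^{b_\tau+z}\rho\le Cz\quad(z>0\text{ in the second bound}).\tag{5.10}$$
Chebyshev's inequality for $\mathbb P_T\varphi_\tau(\varepsilon-b_\tau\pm\Lambda/\sqrt T)$ then gives $\tilde b_\tau-b_\tau=O_P(T^{-1/2})$. By (5.9) and (5.10), $\sup_zg_z(\tilde b_\tau)=O_P(1)$, which again suffices.

*Case (b).* Let $\Omega_T=\{\inf\tilde Mw\ge c\}$ and $\phi=(g_z-\Lambda)_+$, with $\Lambda\ge4$. Then
$$\operatorname{TV}(\phi)\le\operatorname{TV}(\chi_z)\le8z^{q-1}\le8T^{1-p/2}.$$
By (5.4) and (5.5), on $\Omega_T$,
$$E_U\phi(\tilde b_{\theta_T})\le\frac{8T^{1-p/2}}K+C\int\phi\,w\,(2+\tilde\rho).$$
The first term tends to zero. For $|b'-b|\le z$ we have $g_z(b)\le2g_{2z}(b')$ and $w(b)\le2w(b')$. Averaging over such $b'$ gives
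$$\int\phi\,w\,(2+\tilde\rho)\le2\int(2g_{2z}-\Lambda)_+(2+g_{2z})\,w\le32\int(g_{2z}-\Lambda/4)_+^2\,w.$$
Now $\int\operatorname{Var}g_{2z}\le T^{-1}\int\chi_{2z}^2\le16T^{-1/2}$. Also, $Eg_{2z}(b)$ is the average of $2\rho$ over $[b-2z,b+2z]$. By Jensen's inequality,
$$E\int(g_{2z}-\Lambda/4)_+^2\,w\le32T^{-1/2}+6\int(2\rho-\Lambda/4)_+^2\,w.$$
The last integral tends to zero as $\Lambda\to\infty$, by Lemma 5.2. $\Box$

For $z\ne0$ define the empirical curvature
$$G_\tau(z)=-\frac1z\mathbb P_T\varphi_\tau(\varepsilon-\tilde b_\tau-z)=\frac1z\int_0^z\tilde\Pi_\tau(\tilde b_\tau+y)\,dy\ge0.$$

**Lemma 5.4.** *Assume (L). If $z=z_T\to0$ is nonrandom and $\liminf\sqrt T|z|>0$, then $G_{\theta_T}(z)\to D_\theta$ in probability. Moreover $0<D_\theta<\infty$ almost surely.*

*Proof.* *Cases (a) and (c).* Let $\omega_T=\sup_x|(F_T-F)(x+z)-(F_T-F)(x)|$. Split $\psi_\tau$ at $|x|=\delta\le1$. The inner part has integral at most $2\delta^{q_T}$, and the outer part has total variation at most $4/\delta$. Fubini's theorem for the first and integration by parts for the second give
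$$\sup_{\tau,b}\Big|\frac1z\int_0^z(\tilde\Pi_\tau-\Pi_\tau)(b+y)\,dy\Big|\le\frac{2\delta^{q_T}\omega_T}{|z|}+\frac4\delta\|F_T-F\|_\infty.$$
The left side is therefore $o_P(1)$. In case (a), use $\omega_T=O_P(T^{-1/2})$ and let $\delta\to0$. In case (c), $F$ is continuous, so $\omega_T=o_P(T^{-1/2})$ by Donsker's theorem. Thus we may replace $\tilde\Pi$ by $\Pi$ in $G$.

In case (a), the claim now follows from (5.10) and $\tilde b_\tau-b_\tau=O_P(|z|)$.

In case (c), by Lemma 5.1 it suffices to show, for $\nu$-almost every $\tau$, that $\Pi_{\tau_T}(b_T)\to D_\tau$ whenever $\tau_T\to\tau$ and $b_T\to b_\tau$. If $p>1$, the set $\{|\varepsilon-b_T|\le\delta\}$ contributes at most $2\|f\|_\infty\delta^{q_T}$, and bounded convergence applies off this set. If $p=1$, then $\int_{-\delta}^\delta\psi_{\tau_T}=p_T\delta^{q_T}\to1$, while $\psi_{\tau_T}\to0$ uniformly outside $[-\delta,\delta]$. Continuity of $f$ at $b_\tau$ gives the claim.

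*Case (b).* For $i\in\{0,1\}$, the strong law of large numbers in the separable Banach spaces $L^1[-n,n]$ gives $\tilde\Pi_i\to\Pi_i$ locally in $L^1$, almost surely. The ordinary strong law and Hölder continuity give $\tilde M\to M$ and $\tilde H\to H$ locally uniformly, almost surely.

Fix a sequence of errors with these properties. Then $\tilde b_U\to b_U$. By (5.5), $\tilde H'\to H'$ locally in $L^1$, and hence in $L^1$, since both are probability densities. Also
$$\phi_i(b):=\frac1z\int_0^z\tilde\Pi_i(b+y)\,dy\to\Pi_i(b)\quad\text{locally in }L^1.$$

Given $\delta>0$, choose a continuous $h$ with $P(|\Pi_i(b_U)-h(b_U)|>\delta)<\delta$. Because the law of $\tilde b_U$ converges in total variation to the absolutely continuous law of $b_U$,
$$\limsup P_U(|\phi_i(\tilde b_U)-h(\tilde b_U)|>2\delta)\le\delta.$$
Since $h(\tilde b_U)\to h(b_U)$, it follows that $\phi_i(\tilde b_U)\to\Pi_i(b_U)$ in probability. This limit is finite almost surely, because $\Pi_i$ is locally integrable.

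The moving average of $\psi_i$ over a window of length $|z|$ is unimodal with maximum $p|z|^{q-1}$. Thus $\operatorname{TV}(\phi_i)\le4|z|^{q-1}=o(K)$, and (5.4) lets us replace $\tilde b_U$ by $\tilde b_{\theta_T}$. The claim follows from $G_\tau(z)=\tau\phi_1(\tilde b_\tau)+(1-\tau)\phi_0(\tilde b_\tau)$. Positivity of $D_\theta$ is immediate in all three cases. $\Box$

**Lemma 5.5.** *Let $r=r_T$ be nonrandom, with $\liminf r>0$ and $r\max_t|a_t|\to0$.*

1. *Under the hypotheses of Lemma 5.3, $B(rv)=O_P(r^2)$ for each $v$.*
2. *If (L) holds and $D<\infty$, then for each $(u,v)$, in probability,*
$$r^{-2}B(rv)\to\tfrac D2|v|^2,\qquad r^{-2}\int R_\tau(ru,rv)\,d\nu_T\to\tfrac D2(u^2+|v|^2).$$
3. *If (L) holds and $D=\infty$, then $r^{-2}\inf_{|v|=1}B(rv)\to\infty$ in probability.*

*Proof.* Call a nonrandom sequence $d\in\mathbb R^T$ admissible if $\max|d_t|\to0$ and $\liminf|d|>0$. Let $\zeta$ be independent of everything else, with density
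$$2|z|\,|d|^{-2}\,\#\{t:\ z\text{ lies between }0\text{ and }d_t\}.$$
Put $X_T=G_{\theta_T}(\zeta)$. Then
$$E\{R_{\theta_T}(d)\mid\mathcal F_T,U\}=\tfrac12|d|^2E_\zeta X_T,\qquad P(\sqrt T|\zeta|\le\delta)\le\delta^2/|d|^2.\tag{5.11}$$
Lemma 5.4 holds for every sequence $z_T$, and hence uniformly over $\delta T^{-1/2}\le|z|\le\max|d_t|$. So under (L), $X_T\to D_\theta$ in probability.

*Upper bound.* Let $\bar\zeta=\max(|\zeta|,T^{-1/2})$ and $J=\bar\zeta/|\zeta|$. By (5.1),
$$X_T\le J\{2+g_{\bar\zeta}(\tilde b_{\theta_T})\}\le J(2+\Lambda)+J\{g_{\bar\zeta}(\tilde b_{\theta_T})-\Lambda\}_+.$$
By (5.11), $J$ is uniformly integrable. Conditioning on $\zeta$ and applying Lemma 5.3 shows that $X_TI_{\Omega_T}$ is asymptotically uniformly integrable. As $B(rv)\le\int R_\tau(0,rv)\,d\nu_T$, this proves part 1.

Under the hypotheses of part 2, Lemma 5.3 applies by Lemma 5.2, and we obtain
$$\limsup\,|d|^{-2}E\Big\{\int R_\tau(d)\,d\nu_T;\ \Omega_T\Big\}\le D/2.\tag{5.12}$$

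*Lower bound.* Assume (L). Bounded convergence for $(1-X_T/D_\theta)_+$ gives $E_\zeta X_T\ge D_\theta-o_P(1)$. Each summand of $R_\tau(d)$ lies between $0$ and $2\max|d_t|^{p_T}=o(1)$. By (T2), the conditional variance of $R_\tau(d)$ is therefore at most $o(1)$ times its conditional mean. Chebyshev's inequality yields
$$R_{\theta_T}(d)/|d|^2\ge D_\theta/2-o_P(1).\tag{5.13}$$

To make this uniform, put $\bar a_t=(T^{-1/2},a_t')'$, so that $\sum\bar a_t\bar a_t'=I$. Take a finite $\delta$-net $\{\xi_j\}$ of the unit sphere in $\mathbb R^{m+1}$. Let $d^j_t$ be the point closest to zero in the interval with center $r\bar a_t'\xi_j$ and radius $r\delta|\bar a_t|$. Then $|d^j|\ge r(1-\delta\sqrt{m+1})$, so $d^j$ is admissible for small $\delta$.

By monotonicity of the summands, $R_\tau(ru,rv)\ge\min_jR_\tau(d^j)$ on the unit sphere, and hence also outside it. Applying (5.13) and letting $\delta\to0$, we get
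$$r^{-2}\inf_{u^2+|v|^2\ge1}R_{\theta_T}(ru,rv)\ge D_\theta/2-o_P(1).$$
Truncate $D_\theta$ at $\Lambda$ and average over $U$, using bounded convergence. For every $\Lambda$,
$$r^{-2}\int\inf_{u^2+|v|^2\ge1}R_\tau(ru,rv)\,d\nu_T\ge\tfrac12\int\min(D_\tau,\Lambda)\,d\nu-o_P(1).$$
The left side is at most $r^{-2}\inf_{|v|=1}B(rv)$, which proves part 3. After rescaling $r$, it also gives the lower bounds in part 2. The matching upper bounds follow from (5.12) and (T5). $\Box$

**Lemma 5.6.** *Under the hypotheses of Lemma 5.3, let the covariates be bounded and $1\le r_T=o(\sqrt T)$. If $\hat v=O_P(r_T)$, then $V_T=O_P(r_T)$.*

*Proof.* By convexity and Lemma 5.5, the maximum of $B$ over each cube $[-\Lambda r_T,\Lambda r_T]^m$ is $O_P(r_T^2)$. Since $S=\nabla B(\hat v)$ and $B\ge0$, for $S\ne0$ we have
$$r_T|S|\le B(\hat v+r_TS/|S|)=O_P(r_T^2).$$
Now (T2) gives $\tilde\sigma=O_P(r_T)$, and Lemma 5.1 gives the claim. $\Box$

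**Proof of Theorem 2.1.** 1. By the population version of (5.8), $\sigma^2<\infty$. It is positive because $s$ is strictly increasing if $p>1$, while $\sigma^2=\iint\{\min(\tau,\tau')-\tau\tau'\}\,d\nu\,d\nu$ if $p=1$. Lemma 5.1 and Lindeberg's theorem give
$$S=W+o_P(1)\xrightarrow{d}N(0,\sigma^2I).$$
If $D<\infty$, then (5.2), Lemma 5.5 and (T1) give $\hat v=S/D+o_P(1)$, which proves (2.3). If $D=\infty$, then for each $\delta>0$ the function $Q$ is positive on $\{|v|=\delta\}$ with probability tending to one. By convexity, $|\hat v|<\delta$ on that event.

2\. Lemma 5.6 gives $V_T=O_P(1)$. So (L) holds and $E|\varepsilon|^{2q}<\infty$. Also $D<\infty$, and as above $\hat v=S/D+o_P(1)$.

Suppose (2.3) holds. Then the first coordinate $S_1$ converges in law to $N(0,\sigma^2)$. By (5.3), $S_1^2I(\tilde\sigma\le\Lambda)$ is uniformly integrable, and
$$\limsup E(\tilde\sigma^2;\tilde\sigma\le\Lambda)=\limsup E(S_1^2;\tilde\sigma\le\Lambda)\le\sigma^2.$$
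Lemma 5.1 gives $\tilde\sigma=O_P(1)$ and $\tilde\sigma^2\ge\sigma^2-o_P(1)$. By (T5), $\tilde\sigma^2\to\sigma^2$ in probability. Hence
$$\mathbb P_T(\tilde s^2;|\varepsilon|>n)\to E(s^2;|\varepsilon|>n),$$
and this limit is small for large $n$. By (5.8), $\mathbb P_T(|\varepsilon|^{2q_T};|\varepsilon|>n)$ is then small too. Thus $V_T^2\to E|\varepsilon|^{2q}$ in probability.

Since $Ee^{-V_T^2}=\{E\exp(-|\varepsilon|^{2q_T}/T)\}^T$, the nonnegative variables
$$Y_T=T\{1-\exp(-|\varepsilon|^{2q_T}/T)\}$$
have means converging to $E|\varepsilon|^{2q}$. They also converge almost surely to $|\varepsilon|^{2q}$, so they are uniformly integrable. As $\min\{|\varepsilon|^{2q_T},T\}\le2Y_T$, Assumption 2.2 follows. $\Box$

**Proof of Theorem 2.2.** Part 1 is Lemma 5.2. For part 2 we repeatedly add small narrow bumps to the error law, placed exactly at the $L^p$-quantiles used.

Let $P_0$ be uniform on $[-1,1]$, and let $\mathcal P$ consist of the laws on $[-1,1]$ that dominate $(1-\delta_0)P_0$. Under $P_0$ we have $H(1/2)=1-H(-1/2)>3/4$. So for small $\delta_0$, every law in $\mathcal P$ has $b_\tau\in[-1/2,1/2]$ for $\tau\in[1/3,2/3]$, and has $M\ge c$. Write $\|P\|_*=\|\chi*P\|_{L^2}$. Constants in this proof depend only on $p$.

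*Construction.* Given $P_{j-1}$, choose $\delta_j>0$, keeping $\sum_{j\ge1}\delta_j\le\delta_0$. For a large even $T$, define $h$ by
$$h^{q-1}=j^2K/\delta_j.$$
As $T\to\infty$, we have $h\to0$, and $h\sqrt T\to\infty$ because $K=o(T^{1-p/2})$.

Let $\mathcal I=\{k:1/3\le\tau_k\le2/3\}$. For a point $(c_k)\in[-1/2,1/2]^{\mathcal I}$, let $\mu$ be the average of the uniform laws on $[c_k-h,c_k+h]$, and put
$$P_j=(1-\delta_j)P_{j-1}+\delta_j\mu.$$
The vector of $L^p$-quantiles $(b_{\tau_k})_{k\in\mathcal I}$ of $P_j$ is a continuous function of $(c_k)$ with values in the same cube. By Brouwer's theorem we may take $c_k=b_{\tau_k}$ for all $k\in\mathcal I$.

*The energy stays bounded.* Let $u_h$ be the uniform density on $[-h,h]$ and $\phi=\chi*\chi*u_h*\mu$. Then $\|\mu\|_*^2=|\mathcal I|^{-1}\sum_{\mathcal I}\phi(c_k)$ and $\|\phi\|_{L^2}\le4\|\mu\|_*$.

The function $\phi$ is a mixture of translates of the even unimodal function $\chi*\chi*u_h*u_h$, whose maximum is $\int\chi_h^2/4$. This maximum is $o(h^{q-1})=o(K)$, because the $\chi_h$ are uniformly integrable and bounded by $4h^{q-1}$. Apply (5.4) and (5.5) under $P_j$, noting that $H'$ vanishes outside $[-1,1]$:
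$$\|\mu\|_*^2\le4\int\phi H'+o(1)\le C\|\mu\|_*\big(1+\|P_{j-1}\|_*+\delta_j\|\mu\|_*\big)+o(1).$$
For $\delta_0$ small and $T$ large, this gives $\|\mu\|_*\le C(1+\|P_{j-1}\|_*)$. Hence
$$1+\|P_j\|_*\le(1+C\delta_j)(1+\|P_{j-1}\|_*).\tag{5.14}$$

*The curvature is large.* Sample from $P_j$. Call $k\in\mathcal I$ good if $|\tilde b_{\tau_k}-c_k|\le h$ and each of the groups $\{x_t=1\}$ and $\{x_t=-1\}$ has at least $\delta_jT/(4K)$ errors within $h$ of $c_k$.

The variables $\mathbb P_T\varphi_{\tau_k}(\varepsilon-c_k\pm h)$ have variances $O(1/T)$ and means of opposite signs and size at least $ch$. The two binomial counts have means at least $\delta_jT/(2K)\to\infty$. Thus each $k$ is good with probability tending to one, uniformly in $k$. By Markov's inequality, at least half of $\mathcal I$ is good with probability tending to one.

For a good $k$, each of these errors contributes at least $ch^{q-1}\min(|d_t|,h)^2$ to $R_{\tau_k}(d)$. For any $u$, one of $|u+v|$ and $|u-v|$ is at least $|v|$. So for $|v|\le1$,
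$$\min_uR_{\tau_k}(u,v)\ge c\delta_jK^{-1}h^{q-1}v^2=cj^2v^2.$$
Hence $B(\pm1/j)\ge c$ with probability tending to one. Since $ES^2\le C$ by (5.3), the convexity of (5.2) gives $P(|\hat v|>1/j)\le C/j^2$ for large $T$. Fix such a value $T=T_j>T_{j-1}$, for which (5.14) also holds. This fixes $P_j$.

*The limit law.* Choose the later masses so that $\sum_{i>j}\delta_i\le1/(jT_j)$. Then $P_j$ converges in total variation to an absolutely continuous law $P_\infty$. By (5.14) and Fatou's lemma, $\|P_\infty\|_*<\infty$, so $D<\infty$ by Lemma 5.2. Samples of size $T_j$ from $P_j$ and $P_\infty$ are within $1/j$ in total variation. Therefore $\hat v\to0$ in probability along $T_j$ under $P_\infty$. $\Box$

**Proof of Theorem 2.3.** 1. Either hypothesis gives $V_T=O_P(r_T)$. For $\hat v$, this is Lemma 5.6. If $W=O_P(r_T)$, then $\operatorname{sd}(s)=O_P(r_T)$ by (T2), and Lemma 5.1 gives
$$V_T\le C\{1+\operatorname{sd}(s)\}+o_P(1+V_T).$$
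Once $V_T=O_P(r_T)$, we have $S=O_P(r_T)$ by (5.3). Apply Lemma 5.5 and (T1) to $Q(r_Tv)/r_T^2$, and then use Lemma 5.1. This gives
$$\hat v=S/D+o_P(r_T)=W/D+o_P(r_T),$$
which is the claim.

2\. If $E|\varepsilon|^{2q}<\infty$, both statements hold. Assume it is infinite, so that $V_T\to\infty$. Since
$$V_T^2\le N_T\max_t|\varepsilon_t|^q=o_P(T),$$
the proof of part 1 shows that $\hat v$ and $W$ are $o_P(\sqrt T)$. If $D\hat v/r_T$ or $W/r_T$ converges to $N(0,I)$, then necessarily $r_T=o(\sqrt T)$ and $V_T=O_P(1+r_T)$, so $r_T\to\infty$. By part 1 the two convergences are equivalent.

We use two classical facts ([13], Theorems 5.15 and 5.17). If the row sums of a null array of independent variables converge to a normal law, the largest summand tends to zero in probability. A nonconstant variable $\xi$ lies in the domain of attraction of the normal law if and only if
$$xP(\xi^2>x)/E\min(\xi^2,x)\to0.$$

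Take $\xi=s(\varepsilon)$. All $|a_t|$ are $O(T^{-1/2})$, and a fixed proportion of them exceed $cT^{-1/2}$. By the first fact, truncation and Lindeberg's theorem, $W/r_T\to N(0,I)$ in law if and only if, for some $l_T=o(r_T\sqrt T)$,
$$TP(|\xi|>l_T)\to0,\qquad r_T^{-2}\operatorname{Var}\{\xi I(|\xi|\le l_T)\}\to1.$$
No centering is needed, because $\sum a_t=0$. These are also the conditions for the unweighted sum, suitably centered and divided by $r_T\sqrt T$, to converge to $N(0,1)$. So a suitable $r_T$ exists exactly when $\xi$ is in the normal domain of attraction.

By the population version of (5.8), $1+|\xi|$ is comparable to $1+|\varepsilon|^q$. The second fact therefore reduces to (2.4). $\Box$

**Proof of Theorem 3.1.** Put $u=\sqrt T(\boldsymbol\beta-\boldsymbol\beta^*)$. After division by $K$ and minimization over the intercepts, the criterion is, up to a constant,
$$L_T(u)+\sum_j\lambda_j|\sqrt T\beta_j^*+u_j|,\qquad L_T(u)=Q(\mathbf C_T^{1/2}u),\quad\lambda_j=\frac{\lambda}{K\sqrt T|\hat\beta_j|^2}.$$
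By Lemma 5.5, $L_T(u)=-u'Z_T+Du'\mathbf Cu/2+o_P(1)$, where $Z_T=\mathbf C_T^{1/2}S\xrightarrow{d}N(0,\sigma^2\mathbf C)$.

*Sufficiency.* We have $\lambda_j\to0$ in probability for $j\in\mathcal A$, and $\lambda_j\to\infty$ otherwise. By (T1), the minimizer $\tilde u$ subject to $u_{\mathcal A^c}=0$ satisfies
$$\tilde u_{\mathcal A}=(D\mathbf C_{\mathcal{AA}})^{-1}Z_{T,\mathcal A}+o_P(1),\qquad \nabla L_T(\tilde u)=O_P(1).$$
With probability tending to one, $|\partial_jL_T(\tilde u)|<\lambda_j$ for all $j\notin\mathcal A$. Then $\tilde u$ is the unique global minimizer, and both properties follow.

*Necessity.* The two properties make the minimizer $\hat u$ tight. With probability tending to one,
$$\partial_jL_T(\hat u)=-\lambda_j\operatorname{sgn}\beta_j^*,\qquad j\in\mathcal A.$$
So $\lambda/(K\sqrt T)$ is bounded. By (T1), a positive limit point would give the limit of $\hat u_{\mathcal A}$ a nonzero mean. Hence $\lambda/(K\sqrt T)\to0$.

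For $j\notin\mathcal A$, optimality gives
$$|\partial_jL_T(\hat u)|\,|\sqrt T\hat\beta_j|^2\le\lambda\sqrt T/K.$$
Up to $o_P(1)$, we have $\partial_jL_T(\hat u)=-Z_{T,j}+\mathbf C_{j\mathcal A}(\mathbf C_{\mathcal{AA}})^{-1}Z_{T,\mathcal A}$ and $\sqrt T\hat\beta_j=(\mathbf C^{-1}Z_T)_j/D$. Both are nonzero linear forms in $Z_T$, so the limit law of the left side has unbounded support. Therefore $\lambda\sqrt T/K\to\infty$. $\Box$

**Proof of Theorem 4.1.** We are in case (c), with $D=f(0)$ and $s(x)=\tau-I(x<0)$. The first condition in (4.2) is Assumption 2.2. For bounded covariates it is necessary by Theorem 2.1, so assume it from now on.

Put $\hat u=\sqrt T(\hat\alpha-\alpha^*-\tilde b_\tau)$. The pair $(\hat u,\hat v)$ minimizes $-v'S+R_\tau(u,v)$. By Lemmas 5.1 and 5.5 and (T1),
$$\hat u=o_P(1),\qquad \hat v=W/f(0)+o_P(1).$$

The increasing function $u\mapsto\sqrt T\,\mathbb P_T\varphi_\tau(\varepsilon-\tilde b_\tau+u/\sqrt T)$ converges in probability to $f(0)u$ by Lemma 5.4, and hence does so locally uniformly. At $u=\sqrt T\tilde b_\tau$ it equals $A_T=\sqrt T\,\mathbb P_T\varphi_\tau(\varepsilon)$. Thus $\sqrt T\tilde b_\tau=A_T/f(0)+o_P(1)$ if $A_T$ is tight, and $\sqrt T\tilde b_\tau\to\pm\infty$ if $A_T\to\pm\infty$.

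By (5.6), with probability tending to one $A_T=p_T\sqrt T\,\mathbb P_T\xi_T$, where
$$\xi_T=s(\varepsilon)\min\{|\varepsilon|^{q_T},\sqrt T\}.$$
Under Assumption 2.2, $\xi_T\to s(\varepsilon)$ in $L^2$. Therefore
$$A_T=p_T\{\gamma_T+\sqrt T\,\mathbb P_Ts+o_P(1)\}.$$
Since $\sum a_t=0$, the vector $(\sqrt T\,\mathbb P_Ts,W)$ converges in law to $N(0,\tau(1-\tau)I)$. This proves the statement about $\gamma_\infty$. Applying it along subsequences proves the rest. $\Box$

**Proof of Corollary 4.1.** The first condition in (4.2) holds by dominated convergence. Moreover,
$$q_T^{-1}\big(\min\{|\varepsilon|^{q_T},\sqrt T\}-1\big)\to\log|\varepsilon|\quad\text{a.s.}$$
For large $T$ the left side is dominated by $|\log|\varepsilon||(1+|\varepsilon|^{\delta/2})$. This is integrable because $f$ is bounded and $E|\varepsilon|^\delta<\infty$. As $Es(\varepsilon)=0$, we obtain $\gamma_T=\sqrt Tq_T\{\gamma+o(1)\}$. The last assertion of Theorem 4.1, applied along subsequences, completes the proof. $\Box$

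## 6 Conclusion

The two hypotheses on the error in Lin and Mou's theorem play different roles. The regularity hypothesis can be dropped once the number of equally spaced levels grows faster than $T^{1-p/2}$, and for $p>3/2$ the limit is then always nondegenerate. The moment hypothesis is necessary for the root-$T$ rate when the covariates are bounded and the regularity conditions of Theorem 2.1(2) hold. Its truncated form is the exact condition when $p$ varies with $T$.

Three questions are not settled here: the boundary case in which $K$ is of exact order $T^{1-p/2}$, the rate of convergence when the energy is infinite, and the necessity of the moment conditions for unbounded covariates.
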